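# Exact Unit Root Test with Minimax Power under Moving Average Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit root tests over-reject under moving average noise with a root near one, and the available repairs cost power. This paper determines the order of the unavoidable cost. For Gaussian moving average noise of order at most $q$, we construct a test that holds its level at every sample size $n$ and for all coefficients, invertible or not. If the inverse roots of the noise lie at distances at least $1/m_1,\dots,1/m_q$ from one, where $m_j\ge1$, the local power of the test is within $O((m_1+\dots+m_q)/n)$ of the power envelope. No test improves on this order, and the constants depend on neither $q$ nor the roots. A data-driven bandwidth adapts to unknown roots and keeps the level exact. The test stays asymptotically valid, and attains the Gaussian envelope, under a large family of non-linear noises.

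## 1 Introduction

The Phillips-Perron (PP) test of Phillips and Perron (1988) rejects a true unit root far too often under negative Moving Average (MA) noise $V_t=\epsilon_t-\vartheta\epsilon_{t-1}$ (Schwert (1989), Pantula (1991), Nabeya and Perron (1994)). Remedies include instrumental variables (Hall (1989)), modified statistics (Perron and Ng (1996), Ng and Perron (2001)), and MA-type bootstraps (Richard (2009), Zou and Politis (2016)). Zou and Politis apply the Linear Process Bootstrap (LPB) of McMurry and Politis (2010). At $\vartheta=0.5$ and $n=100$ they lower the empirical size of a 5% test from 0.272 to 0.188, and they leave efficiency open.

The theory behind these remedies is asymptotic, with $\vartheta$ fixed or $1-\vartheta$ of order $n^{-1/2}$. In the latter case, and with a linear trend, Wardak and Karmakar (2026) show that the power envelope of Elliott, Rothenberg and Stock (1996) is unchanged and that the modified tests fall short of it. They leave open whether a feasible test attains it.

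We ask whether the size distortion can be removed altogether, and at what cost in power. Some restriction on the noise is necessary (Blough (1992), Faust (1996)). We restrict only the MA order, which may grow with $n$. For Gaussian noise we give a test with no over-rejection at any sample size. We bound its power loss, and we prove a matching lower bound for all tests. Under negative MA(1) noise the loss is of order $1/(n(1-\vartheta))$, so a single test attains the envelope whenever $n(1-\vartheta)\to\infty$.

The test rests on three facts. First, smoothing and subsampling turn every MA($q$) noise into an MA(1) noise, which leaves one nuisance parameter. Second, enough smoothing makes the correlation of this MA(1) noise non-negative. Third, the amount of smoothing can be selected from contrasts that are exactly independent of the test statistic under the null.

Several ingredients are classical. The appearance of MA(1) increments under aggregation goes back to Working (1960) and Tiao (1972), and products of box filters to Ingham (1934). Maximizing a simulated rejection probability over nuisance parameters follows Dufour (2006). Dufour and Torrès (1998) obtain exact inference in MA models from independent subsamples, and Müller and Watson (2008) gain robustness by discarding high frequencies. For autoregressive noise of finite order, Kiviet and Dufour (1997) give exact tests and Park (2003) gives bootstrap refinements. Lazarus, Lewis and Stock (2021) derive a size-power frontier within a class of tests for a stationary mean. To our knowledge, neither an exact and efficient unit root test under MA noise, nor a lower bound on the power loss that such noise causes, has been available.

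Section 2 states the model and the power envelope. Section 3 gives the test, the bandwidth selection, and the main theorems. Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Power Envelope

Let $B$ be the backshift operator. We observe
$$Y_t=\mu+\theta(B)X_t,\qquad X_t=\phi X_{t-1}+U_t,\qquad t=1,\dots,n, \tag{2.1}$$
where $X_t=0$ for $t\le0$ and $\theta(z)=\prod_{j=1}^q(1-z_jz)$ has real coefficients. When $\mu=0$, this is $Y_t=\phi Y_{t-1}+V_t$ with MA noise $V_t=\theta(B)U_t$ and zero pre-sample innovations.

The integer $q\ge1$ is known and may depend on $n$. The inverse roots $z_j$ are unknown and arbitrary complex numbers. They may vanish, so $q$ is only an upper bound on the order. Define
$$m_j=\max\{1,|1-z_j|^{-1}\},\qquad \kappa(\theta)=m_1+\dots+m_q .$$
Our finite-sample results use the first assumption below, and our asymptotic result uses the second.

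**Assumption 2.1.** The $U_t$ are i.i.d. $N(0,\sigma^2)$ with unknown $\sigma>0$.

**Assumption 2.2.** $U_t=\Psi(\dots,\epsilon_{t-1},\epsilon_t)$ for a fixed function $\Psi$ and a fixed i.i.d. sequence $\{\epsilon_t\}$, with $EU_t=0$ and $EU_t^4<\infty$. Let $\delta_4(t)$ be the $L^4$ norm of the change in $U_t$ when $\epsilon_0$ is replaced by an independent copy (Wu (2005)). Suppose $\sum_t\delta_4(t)<\infty$, and suppose $f(\lambda)=\sum_hE(U_0U_h)\exp(ih\lambda)$ has a positive minimum $f_*$.

Fix $\alpha\in(0,1)$ and $c>0$. We test
$$H_0:\phi=1\quad\text{vs}\quad H_1:\phi<1,$$
and *power* means the rejection probability at $\phi=1-c/n$. A test has *exact level* $\alpha$ if, under Assumption 2.1 and $H_0$, it rejects with probability at most $\alpha$ for all $(\mu,\sigma,\theta)$. Under Assumption 2.1, all constants, including those in $O(\cdot)$ and $\asymp$, depend only on $(\alpha,c)$.

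For $d\in\{0,c\}$, let $W_d(u)=\int_0^u\exp(-d(u-r))\,dW(r)$, where $W$ is a standard Brownian motion. Let $F_d$ be the distribution function of
$$c^2\int_0^1W_d(u)^2\,du+cW_d(1)^2 .$$
Define $x$ by $F_0(x)=\alpha$. Then $\Pi=F_c(x)$ is the envelope of Elliott, Rothenberg and Stock (1996). Its finite-sample version $\Pi_n$ is the power of the most powerful level $\alpha$ test when $(\mu,\sigma,\theta)$ is known.

**Lemma 2.1.** *Under Assumption 2.1, $\Pi_n$ does not depend on $(\mu,\sigma,\theta)$, and $|\Pi_n-\Pi|\le C/n$.*

Hence a known MA polynomial costs nothing, and any loss comes from not knowing it.

## 3 Aggregated Bootstrap Unit Root Test

We smooth the data with a filter $p$ and keep every $w$-th value. We call $w$ the bandwidth, and we call $(p,w)$ a *design* if it meets the following condition.

**Condition 3.1.** $p$ is a real polynomial with $p(1)=1$, and $w$ is an integer with $\deg p+q\le w\le n/27$.

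Let $N=\lfloor n/w\rfloor-1$. The aggregated increments are
$$Z_k=p(B)Y_{(k+1)w}-p(B)Y_{kw},\qquad k=1,\dots,N .$$
Write
$$g(z)=p(z)\theta(z)(1+z+\dots+z^{w-1})=\sum_{j=0}^{2w-1}g_jz^j,$$
$$\gamma_0=\sum_jg_j^2,\qquad\gamma_1=\sum_{j<w}g_jg_{j+w},\qquad\rho=\gamma_1/\gamma_0 .$$
Let $b_L(z)=(1+z+\dots+z^{L-1})/L$ be the box filter.

**Lemma 3.1.** *Let $(p,w)$ be a design.*

*(i) Under Assumption 2.1 and $H_0$, $\{Z_k\}$ is a centered Gaussian MA(1) sequence with lag-one correlation $\rho\in[-1/2,1/2]$.*

*(ii) If $p=\prod_{j=1}^qb_{L_j}$ with integers $L_j\ge9m_j$, then $|p\theta|\le|\theta(1)|$ on the unit circle, and $\rho\ge0$.*

A short stretch in the middle of the sample is reserved for bandwidth selection. Define the sets of integers
$$J=\{t:|t-n/2|\le n^{1/3}w^{2/3}\},\qquad \mathcal I_k=\{t:(k-1)w<t\le(k+1)w\},$$
$$\mathcal K^-=\{k:\mathcal I_k\subset J\},\qquad\mathcal K^+=\{k:\mathcal I_k\cap J\neq\emptyset\}.$$
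Condition 3.1 gives $J\subset(w,Nw]$, $|\mathcal K^-|\ge4$, and $|\mathcal K^\pm|\asymp N^{1/3}$. The test uses $\{Z_k:k\in\mathcal K^+\}$ only through their sum.

**Algorithm 3.1.** *[Aggregated bootstrap unit root test]*

Step 1: let $S_k=Z_1+\dots+Z_k$. Let $\tilde S_k=S_k$ for $k\notin\mathcal K^+$, and $\tilde S_k=S_{\min\mathcal K^+-1}$ for $k\in\mathcal K^+$. Compute
$$Q=c^2N^{-2}\sum_{k=1}^N\tilde S_k^2+cN^{-1}S_N^2 .$$

Step 2: for $h=0,1$, let $\hat\gamma_h$ be the average of the products $Z_kZ_{k+h}$ with both indices outside $\mathcal K^+$. Let $\hat\omega^2=\hat\gamma_0+2\hat\gamma_1$.

Step 3: define the events $R(y)=\{Q<y\hat\omega^2\text{ and }3\hat\omega^2>\hat\gamma_0\}$.

Step 4: let $P_r^*$ be the law under which $Z_1,\dots,Z_N$ is a centered Gaussian MA(1) sequence with unit variance and lag-one correlation $r$. Compute
$$\hat x=\sup\Big\{y\ge0:\sup_{|r|\le1/2}P_r^*(R(y))\le\alpha\Big\}.$$

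Step 5: reject $H_0$ if $R(\hat x)$ occurs.

Step 4 is a Gaussian LPB with a tridiagonal covariance matrix, maximized over its one parameter. It does not involve the data, so $\hat x$ can be tabulated. The second inequality in Step 3 prevents rejection when $\rho$ is near $-1/2$.

To select the design, we check whether an estimate of $\rho$ built from contrasts is at least $-1/8$.

**Algorithm 3.2.** *[Selection of the design]*

Take a finite list of designs $(p_i,w_i)$ with $w_{i+1}\ge2w_i$. For each design, let $D$ be the average of
$$\tfrac98(Z_k-Z_{k-2})^2-(Z_k-Z_{k-1})^2$$
over those $k$ with $k,k-2\in\mathcal K^-$. Select the first design with $D\ge0$, or the last design if there is none. Run Algorithm 3.1 with it. If the list is empty, do not reject.

A list of length one gives back Algorithm 3.1, so the theorems below cover both algorithms.

**Theorem 3.1.** *For every $n$, every $q$ and every list, the test in Algorithm 3.2 has exact level $\alpha$.*

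*Remark 3.1.* The test depends only on $Y_t-Y_{t-1}$ for $t>q$. Theorem 3.1 therefore holds under any initial condition. In particular, it holds for stationary Gaussian MA($q$) noise with $Y_0=0$.

**Theorem 3.2.** *Suppose Assumption 2.1 holds. If some design $(p,w)$ in the list has $\rho\ge0$ at $\theta$, then the power of the test at $\theta$ is at least $\Pi_n-Cw/n$.*

The next theorem applies to every test, whether bootstrapped, randomized, or tuned to the true $\theta$. It also shows that tolerating a smaller-order size distortion does not help.

**Theorem 3.3.** *There are constants $c_0,c_1,C>0$ with the following property. Suppose Assumption 2.1 holds with $\mu=0$ and $\sigma=1$. Let $\eta\ge0$, and let a test have null rejection probability at most $\alpha+\eta$ for every MA polynomial of order at most $q$. If $\theta$ has $z_j\in[0,1)$ and $m_j\le c_0n$ for all $j$, then the power at $\theta$ is at most*
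$$\Pi_n+C\eta-c_1\min\{1,\kappa(\theta)/n\}.$$

Together these theorems give the main result.

**Theorem 3.4.** *Suppose Assumption 2.1 holds and $n\ge1/c_0$.*

*(i) For all $q\ge1$ and all $\bar m_1,\dots,\bar m_q\ge1$,*
$$\inf_{\text{tests of exact level }\alpha}\ \ \sup_{\mu,\,\sigma,\,\theta:\ m_j\le\bar m_j\ \forall j}\big(\Pi_n-\text{power}\big)\ \asymp\ \min\Big\{1,\frac{\bar m_1+\dots+\bar m_q}{n}\Big\}.$$
*Algorithm 3.1 achieves this order. In particular, the envelope is attainable uniformly over the class if and only if $\sum_j\bar m_j=o(n)$.*

*(ii) With the list $p_i=(b_{2^i})^q$, $w_i=2^iq$, Algorithm 3.2 has power at least $\Pi_n-Cq\max_jm_j/n$ at every $\theta$.*

*(iii) With the list $p_i=\prod_{j=1}^qb_{\lceil9\cdot2^iq/j\rceil}$, $w_i=2^i\lceil10q(1+\log q)\rceil$, it has power at least $\Pi_n-C(1+\log q)\kappa(\theta)/n$ at every $\theta$.*

*Both lists run over the integers $i\ge0$ with $w_i\le n/27$.*

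The lists in (ii) and (iii) use no knowledge of the roots. The test in (ii) has the minimax order simultaneously over all classes with $\bar m_1=\dots=\bar m_q$. When $q$ is bounded, it also has the optimal order at each individual $\theta$ covered by Theorem 3.3.

Gaussianity and a finite MA order are needed only for the finite-sample statements. Under Assumption 2.2 it suffices to overstate the order by a slowly growing amount.

**Theorem 3.5.** *Suppose Assumption 2.2 holds, the largest bandwidth in the list is $o(n)$, and $\theta$ ranges over the MA polynomials of order at most $q-l_n$, where $l_n\to\infty$.*

*(i) Under $H_0$, $\limsup_n\sup_\theta P(\text{reject})\le\alpha$.*

*(ii) The power tends to $\Pi$, uniformly over those $\theta$ for which some filter in the list is as in Lemma 3.1(ii).*

*Remark 3.2.* Our power results concern local alternatives. Far from the null, Step 3 may prevent rejection, and for large $q$ some such failure is unavoidable. Indeed, consider the alternative $\theta=1$ with fixed $|\phi|<1$. The null with $\theta(z)=(1-z)\sum_{j<q}\phi^jz^j$ has Kullback-Leibler divergence at most $n\phi^{2q}/2$ from it. If $n\phi^{2q}\to0$, no test of exact level detects this alternative.

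For fixed $q$ there is a simple repair. Under $H_0$, the increments of $Y$ at the multiples of $q+1$ are i.i.d. normal. Spend level $\alpha q/n$ on an exact two-sided test of their first serial correlation, and the rest on Algorithm 3.2. The bound in Theorem 3.2 is unaffected, since $q\le w$. The combined test is consistent against every fixed stationary alternative whose increments are not themselves MA($q$), because such increments are correlated at lag $q+1$.

## 4 Examples

Take $\theta(z)=1-\vartheta z$ with $0\le\vartheta<1$, and $p=b_w$. Direct computation gives
$$\rho=\frac{(1-\vartheta)^2(w^2-1)-6\vartheta}{2(1-\vartheta)^2(2w^2+1)+12\vartheta}.$$
So $\rho\ge0$ exactly when $w^2\ge1+6\vartheta/(1-\vartheta)^2$. For the noise $\vartheta=0.5$ simulated by Zou and Politis (2016), the bandwidths $w=1,2,3,4$ give $\rho=-0.40,-0.21,-0.06,0.03$.

Table 1 lists the order of the smallest power loss compatible with exact level, when that order tends to zero. In every row, the test in Theorem 3.4(ii) achieves the order and Theorem 3.3 shows that it cannot be improved.

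**Table 1: Unavoidable Power Losses**

| Noise | Order bound | Power loss |
|---|---|---|
| $1-\vartheta z$ with $\vartheta$ fixed | $1$ | $n^{-1}$ |
| $1-\vartheta z$ with $1-\vartheta\asymp n^{-1/2}$ | $1$ | $n^{-1/2}$ |
| $1-\vartheta z$ with $n(1-\vartheta)\to\infty$ | $1$ | $1/(n(1-\vartheta))$ |
| white noise | $q$ | $q/n$ |
| $(1-\vartheta z)^q$ | $q$ | $q/(n(1-\vartheta))$ |

The second row is the nearly integrated, nearly white noise model of Nabeya and Perron (1994). It settles the attainability question of Wardak and Karmakar (2026) in the model with an intercept and no trend.

## 5 Conclusion

Over-rejection under Gaussian MA noise can be eliminated at every sample size, whatever the coefficients. The minimax cost in local power is of order $\kappa(\theta)/n$. Aggregation followed by a one-parameter bootstrap achieves this order, and selecting the bandwidth from the data does not disturb the level.

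We have not optimized the constants or studied the test by simulation. Open questions include the sharp constant in Theorem 3.4(i), the need for the logarithm in Theorem 3.4(iii), and the extension to linear trends.

## 6 Appendix

For a matrix or operator, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert-Schmidt and trace norms. For a vector, $|\cdot|$ is the Euclidean norm. Let $\xi$ be a vector of independent standard normal variables. Let $\nu$ be $c^2$ times Lebesgue measure on $[0,1]$ plus a mass $c$ at $1$. Let $K_d$ be the covariance function of $W_d$, which is Lipschitz.

Under Assumption 2.1 we take $\sigma=1$. Bounds of the form $C/N$ on probabilities are trivial for bounded $N$, so in proving them we assume $N$ is large.

Write $a=c/n$ and $e=(X_t-X_{t-1})_{t=1}^n$. Let $T$ be the strictly lower triangular matrix of ones. Then $e=U$ under $H_0$, and $(I+aT)e=U$ when $\phi=1-a$.

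For any design, $Z=Ge$, where row $k$ of $G$ has entry $g_{(k+1)w-t}$ at $t\in\mathcal I_k$ and vanishes elsewhere. Because $g$ contains the factor $1+\dots+z^{w-1}$, its coefficients sum to $p(1)\theta(1)$ over each residue class modulo $w$. Hence
$$g_j+g_{j+w}=\theta(1)\quad(0\le j<w),\qquad \gamma_0+2\gamma_1=v:=w\theta(1)^2 . \tag{6.1}$$
Summing rows gives
$$S_k=\theta(1)X_{kw}+r_k'e,\qquad |r_k|^2\le2\gamma_0, \tag{6.2}$$
where $r_k$ equals $-g_{w-t}$ on $(0,w]$, equals $g_{(k+1)w-t}$ on $(kw,(k+1)w]$, and vanishes elsewhere.

The algorithms are invariant to multiplying $Z$ by a non-zero constant. When $\theta(1)\ne0$ we may therefore rescale so that $\theta(1)=w^{-1/2}$. We refer to this as normalizing to $v=1$.

The proofs use Lemmas 6.1–6.4, which are stated and proved at the end.

**Proof of Lemma 2.1.** When $(\mu,\theta)$ is known, observing $Y$ is equivalent to observing $e$, whose law is free of $(\mu,\theta)$. Since $\det(I+aT)=1$, the likelihood ratio is
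$$\ell=\exp(-e'Ae/2),\qquad A=M-aI,\qquad e'Me=aX_n^2+a^2\sum_{t<n}X_t^2 . \tag{6.3}$$
Apply Lemma 6.2 with $N=n$, $Z=e$, $\hat W(u)=n^{-1/2}X_{\lfloor nu\rfloor}$ and $\Lambda=aI$. Its conditions are immediate under $H_0$ and follow from Lemma 6.3 under the alternative. For $\phi=1-d/n$ we get, uniformly in $y$,
$$P(e'Ae\le y)=F_d(y+c)+O(1/n). \tag{6.4}$$
The most powerful test is $\psi^*=1\{e'Ae\le y_n\}$. The density of $F_0$ is continuous and positive at $x$, so $y_n=x-c+O(1/n)$. The density of $F_c$ is bounded, so $\Pi_n=\Pi+O(1/n)$. ∎

**Proof of Lemma 3.1.** (i) We have $Z=GU$, and $GG'$ is tridiagonal with entries $\gamma_0$ and $\gamma_1$. Clearly $2|\gamma_1|\le\gamma_0$.

(ii) Let $z=\exp(i\lambda)$ and $s=\sin(\lambda/2)$. We have $(1-z_jz)(1-z_j/z)=(1-z_j)^2+4z_js^2$ and $|z_j|/|1-z_j|^2\le2m_j^2$. As $\theta$ has real coefficients,
$$|\theta(z)|^2\le\theta(1)^2\prod_j(1+8m_j^2s^2).$$

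For $L\ge2$, the identity $\sum_{k=0}^{L-1}\csc^2(u+k\pi/L)=L^2\csc^2(Lu)$ gives, wherever $b_L(z)\neq0$,
$$|b_L(z)|^{-2}=1+s^2\sum_{k=1}^{L-1}\csc^2(\lambda/2+k\pi/L)\ge1+s^2L^2/\pi^2 .$$
The inequality holds because two of the $L$ points $\lambda/2+k\pi/L$ lie within $\pi/L$ of a multiple of $\pi$, and one of these has $k\ne0$.

Since $81>8\pi^2$, it follows that $|p\theta|\le|\theta(1)|$. Parseval's identity then gives $\gamma_0\le v$, and (6.1) gives $\gamma_1\ge0$. ∎

**Proof of Theorem 3.1.** Let $R_i$ be the rejection event of Algorithm 3.1 for design $i$, and let $\hat\imath$ be the selected index. The event $R(\hat x)$ is the increasing union of $R(y)$ over $y<\hat x$. By Lemma 3.1(i) and Step 4, $P(R_i)\le\alpha$.

Let $\mathcal U_i$ be the space of vectors in $\mathbb R^n$ that are supported on $J_i$ and sum to zero. These spaces increase with $i$. The complement $\mathcal U_i^\perp$ consists of the vectors that are constant on $J_i$.

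For design $i$, the difference of two rows of $G$ indexed by $\mathcal K^-$ lies in $\mathcal U_i$. Hence $\{\hat\imath=i\}$ depends only on the projection of $e$ onto $\mathcal U_i$.

Rows indexed outside $\mathcal K^+$ vanish on $J_i$. By (6.1), the sum of the rows indexed by $\mathcal K^+$ equals $\theta(1)$ on $J_i$. Hence $R_i$ depends only on the projection of $e$ onto $\mathcal U_i^\perp$.

Under $H_0$ the two projections are independent, so
$$P(\text{reject})=\sum_iP(\hat\imath=i)P(R_i)\le\alpha .\qquad∎$$

**Proof of Theorem 3.2.** Let $\phi=1-a$. Let $i^*$ index the design in the statement, and let $\rho_i$ be the value of $\rho$ for design $i$.

*Selection.* The rows of $G$ have squared $\ell^1$ norm at most $2w\gamma_0$. By Lemma 6.3, therefore,
$$\operatorname{Cov}(Z)_{jk}=(GG')_{jk}+O(\gamma_0/N),\qquad\|\operatorname{Cov}(Z)\|\le C\gamma_0 . \tag{6.5}$$
It follows that $ED=2\gamma_0(\rho+1/8)+O(\gamma_0/N)$ and $\operatorname{Var}(D)\le C\gamma_0^2N^{-1/3}$. Since $D$ is a Gaussian quadratic form,
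$$E(D-ED)^6\le C\operatorname{Var}(D)^3\le C\gamma_0^6/N .$$
So $P(D\ge0)\le C/N$ if $\rho<-1/4$, and $P(D<0)\le C/N$ if $\rho\ge0$. Let $\mathcal G=\{i\le i^*:\rho_i\ge-1/4\}$. Because $\sum_{i\le i^*}w_i\le2w_{i^*}$,
$$P(\hat\imath\in\mathcal G)\ge1-Cw_{i^*}/n . \tag{6.6}$$

*Near independence.* Let $\mathsf P$ be the projection onto $\mathcal U_i$. By Lemma 6.3, the cross-covariance of $\mathsf Pe$ and $(I-\mathsf P)e$ is $\mathsf P\Omega(I-\mathsf P)$. Each column of $\Omega$ varies by $O(|J_i|/n^2)$ over $J_i$, so
$$\|\mathsf P\Omega\|_2^2\le Cn|J_i|\,(|J_i|/n^2)^2\le C(w_i/n)^2 .$$
Since $\operatorname{Cov}(e)\ge(1+c)^{-2}I$, the canonical correlations $\varrho_j$ of the two projections satisfy $\sum_j\varrho_j^2\le C(w_i/n)^2$. The Kullback-Leibler divergence of their joint law from the product of their marginals is $-\frac12\sum_j\log(1-\varrho_j^2)$. By Pinsker's inequality,
$$P(\{\hat\imath=i\}\cap R_i)\ge P(\hat\imath=i)P(R_i)-Cw_i/n .$$

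For $i\in\mathcal G$, Lemma 6.4 gives $P(R_i)\ge\Pi-Cw_i/n$. Sum over $i\in\mathcal G$, and use (6.6) and Lemma 2.1. ∎

**Proof of Theorem 3.3.** We construct a null close to $\theta$ at which $\psi^*$ over-rejects. We then show that correcting this over-rejection costs power.

Put $\tau_j=(1+z_j)/(1-z_j)\in[m_j,2m_j]$. Add indices to a set $\mathcal J$ until $\tau=\sum_{j\in\mathcal J}\tau_j$ exceeds $2c_0n$ or all indices are used. Then
$$\min\{\kappa(\theta),2c_0n\}\le\tau\le4c_0n .$$
Let $s=(\tau/n)^{1/2}$, so that $1/n\le s^2\le4c_0$. By taking $c_0$ small we may assume that $s$ is small and $n$ is large.

*Step 1: the perturbation.* Define
$$\beta(z)=\prod_{j\in\mathcal J}\frac{z-z_j}{1-z_jz},\qquad h(z)=\frac{z(1-\beta(z))}{\tau(1-z)} .$$
Since $\beta(1)=1$ and $\beta'(1)=\tau$, the function $h$ is analytic on the closed unit disc, with $h(0)=0$ and $h(1)=1$. Moreover, $\theta h$ is a polynomial of degree at most $q$. Hence $\theta_s=\theta\cdot(1-sh)$ is an MA polynomial of order at most $q$.

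At $z=\exp(i\lambda)$ with $|\lambda|\le\pi$, we have $|\beta|=1$. The argument of $\beta$ has derivative $\sum_{j\in\mathcal J}(1-z_j^2)/|1-z_jz|^2\le\tau$ in $\lambda$. Therefore
$$|h(z)|\le\tfrac\pi2\min\{1,2/(\tau|\lambda|)\}.$$

On the disc $|z-1|\le1/(2\tau)$, the $j$-th factor of $\beta$ differs from $1$ by at most $2\tau_j|z-1|$. So $|\beta|\le\exp(1)$ there, and $|h|\le C$ by the maximum principle. The Schwarz lemma gives $|h(z)-1|\le C\tau|z-1|$ on this disc. The same bound holds on the rest of the unit circle, where $|h|\le2$. Integrating over the circle,
$$\int|h|^2\,d\lambda\le C/\tau,\qquad\int\Big|\frac{h-1}{1-z}\Big|^2d\lambda\le C\tau .$$

Let $H$ be the $n\times n$ lower triangular Toeplitz matrix of $h$. Let $\mathbf 1_t$ be the indicator vector of $\{1,\dots,t\}$. The non-zero entries of $(H-I)'\mathbf 1_t$ are among the first $t$ Taylor coefficients of $(h-1)/(1-z)$. Also $M=a\mathbf 1_n\mathbf 1_n'+a^2\sum_{t<n}\mathbf 1_t\mathbf 1_t'$. Thus $H$ has zero diagonal, and
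$$\|H\|\le2,\qquad\|H\|_2\le C/s,\qquad\|(H-I)'M^{1/2}\|_2\le Cs,\qquad\operatorname{tr}M\le C . \tag{6.7}$$

From now on, let $e$ denote the increments of $Y$ filtered by $\theta(B)^{-1}$, which is a bijective function of the data. Let $P_0$ and $P_{\mathrm{alt}}$ be its laws under the null and the alternative with polynomial $\theta$. Under the null with polynomial $\theta_s$, its law $P_s$ is that of $(I-sH)\xi$.

*Step 2: $\psi^*$ over-rejects under $P_s$.* Write $(I-sH)'A(I-sH)=A_s+\Lambda$, where $A_s=(1-s)^2M-aI$ and
$$\Lambda=-s(1-s)\big[(H-I)'M+M(H-I)\big]+s^2(H-I)'M(H-I)+as(H+H')-as^2H'H .$$
By (6.7), $|\operatorname{tr}\Lambda|+\|\Lambda\|_2\le Cs^2$. By the proof of Lemma 6.2, six eigenvalues of $M$ are bounded away from zero. The same then holds for $A$ and $A_s$, whose trace norms are bounded. Lemma 6.1 gives
$$E_s\psi^*\ge P(\xi'A_s\xi\le y_n)-Cs^2 .$$

Outside an event of probability $O(1/n)$ we have $a|\xi|^2\ge c-x/4$. In that case $\xi'A\xi>y_n$ implies $\xi'M\xi\ge x/2$. Since $\xi'A_s\xi\le\xi'A\xi-s\,\xi'M\xi$, the inequality $\xi'A\xi\le y_n+sx/2$ then implies $\xi'A_s\xi\le y_n$. By (6.4), for some $c_2>0$,
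$$E_s\psi^*\ge F_0(x+sx/2)-Cs^2\ge\alpha+c_2s . \tag{6.8}$$

*Step 3: little mass lies near the rejection boundary.* Let $\zeta=\exp(-y_n/2)\asymp1$, so that $\psi^*=1\{\ell\ge\zeta\}$. Write
$$\ell_s=dP_s/dP_0=\exp(-e'\Delta e/2),\qquad I+\Delta=[(I-sH)(I-sH)']^{-1}.$$
Here $\det(I+\Delta)=1$. By (6.7), $\|\Delta\|\le1/6$ and $\|\Delta\|_2\le C$. Hence
$$E_0\ell_s^3=\det(I+3\Delta)^{-1/2}\det(I+\Delta)^{3/2}\le\exp(C\|\Delta\|_2^2)\le C .$$
So $\ell_s^3\,dP_0$ is a bounded multiple of a centered Gaussian law with covariance between $\frac23I$ and $2I$. Under that law, and under $P_0$, the form $e'Ae$ has a bounded density by Lemma 6.1. Therefore, for all $u>0$,
$$E_0\big[(1+\ell_s^3)1\{|\ell-\zeta|\le u\}\big]\le Cu .$$
Splitting into the events $\{\ell_s\le1\}$ and $\{2^j<\ell_s\le2^{j+1}\}$, $j\ge0$, we obtain
$$E_0\big[\ell_s1\{|\ell-\zeta|\le u\ell_s\}\big]\le Cu+\sum_{j\ge0}4^{-j}\,C2^{j+1}u\le C_1u . \tag{6.9}$$

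*Step 4: conclusion.* Let $\psi$ be the given test, and let $\delta=\Pi_n-E_{\mathrm{alt}}\psi$. Since $(\psi^*-\psi)(\ell-\zeta)\ge0$,
$$E_0\big[|\psi^*-\psi|\,|\ell-\zeta|\big]=\delta-\zeta(\alpha-E_0\psi)\le\delta+\zeta\eta .$$
By (6.8) and (6.9), for every $u>0$,
$$c_2s-\eta\le E_s(\psi^*-\psi)\le E_0\big[|\psi^*-\psi|\,\ell_s\big]\le\frac{\delta+\zeta\eta}{u}+C_1u .$$
The choice $u=c_2s/(2C_1)$ gives $\delta+C\eta\ge c_2^2\tau/(4C_1n)$. The theorem follows from the lower bound on $\tau$. ∎

**Proof of Theorem 3.4.** Each upper bound is trivial if the bandwidth named below exceeds $n/27$. Otherwise it follows from Lemma 3.1(ii) and Theorems 3.1 and 3.2.

(i) For the upper bound, take $L_j=\lceil9\bar m_j\rceil$ and $w=\sum_jL_j\le10\sum_j\bar m_j$. For the lower bound, apply Theorem 3.3 with $\eta=0$ and $z_j=1-1/\min\{\bar m_j,c_0n\}$.

(ii) Take the first $i$ with $2^i\ge9\max_jm_j$.

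(iii) The pairs satisfy $\deg p_i+q\le w_i$, because $\sum_{j\le q}1/j\le1+\log q$. Order the $m_j$ decreasingly, so that $m_j\le\kappa(\theta)/j$. Take the first $i$ with $2^iq\ge\kappa(\theta)$. Since $\kappa(\theta)\ge q$, it satisfies $2^iq\le2\kappa(\theta)$. ∎

**Proof of Theorem 3.5.** Let $\phi=1-d/n$ with $d\in\{0,c\}$, and let $\omega^2=f(0)$. Constants may now depend on the law of $\{U_t\}$. All bounds are uniform in $\theta$ and in the design.

By Wu (2005), the autocovariances of $U_t$ are absolutely summable and $n^{-1/2}\sum_{t\le nu}U_t\Rightarrow\omega W(u)$. Summation by parts gives $n^{-1/2}X_{\lfloor nu\rfloor}\Rightarrow\omega W_d(u)$. Hence $e'Me/\omega^2$ converges in law to $F_d$.

*Moments.* Let $\mathcal Z=\sum_tu_tU_t$, and let $\mathcal Z^{\mathcal B}$ result from replacing $\{\epsilon_s:s\in\mathcal B\}$ by independent copies. Reveal these innovations one at a time. Burkholder's inequality gives
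$$\|\mathcal Z-\mathcal Z^{\mathcal B}\|_{L^4}^2\le C\sum_{s\in\mathcal B}\Big(\sum_t|u_t|\,\delta_4(t-s)\Big)^2 .$$
With $\mathcal B=\mathbb Z$, Young's inequality yields $\|\mathcal Z\|_{L^4}\le C|u|$. In particular, $\|X_t\|_{L^4}\le Cn^{1/2}$.

With $\mathcal Z=(GU)_k$ and $\mathcal B=(jw,(j+1)w]$, Young's inequality yields
$$\|\mathcal Z-\mathcal Z^{\mathcal B}\|_{L^4}\le C\gamma_0^{1/2}\sum_{(k-j-2)w<t<(k-j+1)w}\delta_4(t).$$
These bounds sum over $j$ to at most $C\gamma_0^{1/2}$. By the Efron-Stein inequality over the blocks $\mathcal B$, an average of $(GU)_k(GU)_{k+h}$ over any $K$ indices $k$ has variance at most $C\gamma_0^2/K$.

Since $e_t=U_t-(d/n)X_{t-1}$, we also have $\|Z_k-(GU)_k\|_{L^4}\le C(\gamma_0/N)^{1/2}$. So an average of $Z_kZ_{k+h}$ over $K\le N$ indices is within $C\gamma_0K^{-1/2}$, in $L^2$, of
$$\Gamma_h=E[(GU)_k(GU)_{k+h}].$$

*Means.* Extend $(GU)_k$ to a stationary sequence indexed by $k\in\mathbb Z$. Then $\Gamma_0\ge f_*\gamma_0$, and (6.1) gives $\sum_{h\in\mathbb Z}\Gamma_h=\omega^2v$. Since $\deg g<2w-l_n$,
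$$\sum_{h\ge2}|\Gamma_h|\le4\gamma_0\sum_{t>l_n}|E(U_0U_t)|=o(\gamma_0).$$
Thus $\Gamma_0+2\Gamma_1=\omega^2v+o(\gamma_0)$. The sum of $N^{-1/6}$ over the list tends to zero. Hence, simultaneously for all designs,
$$\hat\gamma_0=\Gamma_0+o_p(\gamma_0),\qquad\hat\omega^2=\omega^2v+o_p(\gamma_0),\qquad D=2\Gamma_1+\Gamma_0/4+o_p(\gamma_0). \tag{6.10}$$

(i) Call a design *regular* if $\omega^2v\ge f_*\gamma_0/6$. By (6.10), with probability tending to one, no irregular design satisfies $3\hat\omega^2>\hat\gamma_0$.

For a regular design, normalize to $v=1$, so that $\gamma_0\le C$. By the moment bounds, $r_k'e$ in (6.2) is bounded in $L^2$, and $\|X_s-X_t\|_{L^2}\le C|s-t|^{1/2}$. Hence
$$\sup_u\big\|N^{-1/2}\tilde S_{\lceil Nu\rceil}-n^{-1/2}X_{\lfloor nu\rfloor}\big\|_{L^2}\le CN^{-1/3},$$
and $E|Q-e'Me|\le CN^{-1/3}$. So, simultaneously for all regular designs,
$$Q/\hat\omega^2=e'Me/\omega^2+o_p(1). \tag{6.11}$$
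By Lemma 6.4, $\hat x\to x$ uniformly over the list. Taking $d=0$ proves (i).

(ii) For the design in the statement, $|p\theta|\le|\theta(1)|$ and $w\ge l_n\to\infty$. Fejér's theorem gives $\Gamma_0\le v(\omega^2+o(1))$. As $v\le2\gamma_0$, we get $\Gamma_1\ge-o(\gamma_0)$. By (6.10), this design has $D>0$ with probability tending to one.

The selected design then has $D\ge0$, so it satisfies $\omega^2v\ge\frac34\Gamma_0-o_p(\gamma_0)$. With probability tending to one it is therefore regular and has $3\hat\omega^2>\hat\gamma_0$. Now (6.11) with $d=c$ proves (ii). ∎

**Lemma 6.1.** *Let $A$ and $\Lambda$ be symmetric trace class operators. Suppose $\|A\|_1\le C_0$ and $A$ has six eigenvalues at least $1/C_0$. Then $\xi'A\xi$ has a density bounded by $C_0/2$, and*
$$\sup_y\big|P(\xi'(A+\Lambda)\xi-\operatorname{tr}\Lambda\le y)-P(\xi'A\xi\le y)\big|\le C(\|\Lambda\|+\|\Lambda\|_2^2),$$
*where $C$ depends only on $C_0$.*

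**Proof of Lemma 6.1.** For $\lambda_1,\lambda_2>0$, the density of $\lambda_1\xi_1^2+\lambda_2\xi_2^2$ is at most $(4\lambda_1\lambda_2)^{-1/2}$. This gives the first claim.

For the second we may assume $\|\Lambda\|\le1/(2C_0)$. For $u\in[0,1]$ let $A_u=A+u\Lambda$, and let
$$\varphi_u(t)=\det(I-2itA_u)^{-1/2}\exp(-itu\operatorname{tr}\Lambda)$$
be the characteristic function of $\xi'A_u\xi-u\operatorname{tr}\Lambda$. Six eigenvalues of $A_u$ are at least $1/(2C_0)$, so $|\varphi_u(t)|\le(1+t^2/C_0^2)^{-3/2}$. Moreover,
$$|\partial_u\log\varphi_u(t)|=2t^2\big|\operatorname{tr}[(I-2itA_u)^{-1}A_u\Lambda]\big|\le2t^2\big(C_0\|\Lambda\|+\|\Lambda\|_2^2\big).$$
By Fourier inversion, the supremum is at most $(2\pi)^{-1}\int|\varphi_1(t)-\varphi_0(t)|\,|t|^{-1}dt$. The claim follows. ∎

**Lemma 6.2.** *For $d\in\{0,c\}$, $F_d$ has a bounded continuous density that is positive on $(0,\infty)$. Further, let $Z\in\mathbb R^N$ be centered Gaussian with $\|\operatorname{Cov}(Z)\|\le C_0$, and let $\Lambda$ be symmetric with $\|\Lambda\|\le C_0/N$. Let $\hat W$ be a step process on $[0,1]$, linear in $Z$, whose covariance function $\hat K$ satisfies*
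$$\int|\hat K-K_d|(u,u)\,\nu(du)+\|\hat K-K_d\|_{L^2(\nu\times\nu)}\le C_0/N .$$
*Then, with $C$ depending only on $(C_0,c)$,*
$$\sup_y\Big|P\Big(\int\hat W^2d\nu-Z'\Lambda Z\le y\Big)-F_d\big(y+E(Z'\Lambda Z)\big)\Big|\le C/N .$$

**Proof of Lemma 6.2.** Regard $K_d$ and $\hat K$ as operators on $L^2(\nu)$. Then $F_d$ is the law of $\xi'K_d\xi$. Since $K_d$ has infinite rank, the characteristic function is integrable, so the density is bounded and continuous. It is positive on $(0,\infty)$, being the convolution of a scaled chi-square density with a law on $[0,\infty)$ that charges every neighborhood of zero.

The operator $\hat K-K_d$ has trace and Hilbert-Schmidt norm $O(1/N)$. By Lemma 6.1, the distribution function of $\int\hat W^2d\nu$ is within $C/N$ of $F_d$. Also, for large $N$, $\hat K$ has bounded trace and six eigenvalues bounded away from zero.

Write $Z=\Sigma^{1/2}\xi$ and $\int\hat W^2d\nu=\xi'\hat A\xi$, where $\hat A$ has the same non-zero eigenvalues as $\hat K$. The $N\times N$ matrix $\Sigma^{1/2}\Lambda\Sigma^{1/2}$ has operator norm $O(1/N)$, and hence squared Hilbert-Schmidt norm $O(1/N)$. A second application of Lemma 6.1 finishes the proof. ∎

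**Lemma 6.3.** *Under Assumption 2.1 with $\phi=1-a$, we have $\operatorname{Cov}(e)=(1+a)I+\Omega\ge(1+c)^{-2}I$, where*
$$\Omega_{st}=n^{-1}\chi(s/n,t/n)+O(n^{-2}),\qquad\chi(u,u')=-\tfrac c2\big[\exp(-c|u-u'|)+\exp(-c(u+u'))\big].$$
*The function $\chi$ is Lipschitz, and $K_c(u,u')=\min(u,u')+\int_0^u\int_0^{u'}\chi$.*

**Proof of Lemma 6.3.** The lower bound follows from $\|I+aT\|\le1+c$. Since $e_t=U_t-aX_{t-1}$,
$$\Omega_{ss}=-a\big(1-a\operatorname{Var}X_{s-1}\big),\qquad\Omega_{st}=-a\phi^{t-s-1}\big(1-a\phi\operatorname{Var}X_{s-1}\big)\quad(s<t).$$
Now insert $a\operatorname{Var}X_{s-1}=(1-\exp(-2cs/n))/2+O(1/n)$. The last identity follows by integration, since
$$K_c(u,u')=\big[\exp(-c|u-u'|)-\exp(-c(u+u'))\big]/(2c).\qquad∎$$

**Lemma 6.4.** *For a design with $N$ large enough, $|\hat x-x|\le C/N$. Under Assumption 2.1, if $\rho\ge-1/4$, then Algorithm 3.1 has power at least $\Pi-C/N$.*

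**Proof of Lemma 6.4.** We treat two cases together. In the first, $Z$ has law $P_r^*$ with $r\ge-2/5$, and $d=0$. In the second, $Z=Ge$ with $\phi=1-a$ and $\rho\ge-1/4$, and $d=c$. Normalize so that $\gamma_0+2\gamma_1=1$, where in the first case $\gamma_h$ are the autocovariances of $Z$. Then $\gamma_0\le5$. Using (6.5) in the second case, we have $\|\operatorname{Cov}(Z)\|\le C$ and $E\hat\omega^2=1+O(1/N)$.

We claim that
$$N^{-1}\operatorname{Cov}(S_j,S_k)=K_d(j/N,k/N)+O(1/N). \tag{6.12}$$
The tridiagonal part of $\operatorname{Cov}(Z)$ contributes $\min(j,k)+O(1)$ to $\operatorname{Cov}(S_j,S_k)$. This settles the first case. In the second case, (6.2) shows that $\Omega$ contributes
$$(w^{-1/2}\mathbf 1_{jw}+r_j)'\,\Omega\,(w^{-1/2}\mathbf 1_{kw}+r_k).$$
The entries of $\Omega$ are $O(1/n)$ and $r_k$ has $\ell^1$ norm $O(w^{1/2})$. So the terms containing $r_j$ or $r_k$ are $O(1)$. The remaining term is $N\int_0^{j/N}\int_0^{k/N}\chi+O(1)$. Lemma 6.3 now gives (6.12).

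Let $\hat W(u)=N^{-1/2}\tilde S_{\lceil Nu\rceil}$, so that $Q=\int\hat W^2d\nu$. Passing from $S$ to $\tilde S$ moves the time argument by $O(N^{-2/3})$ on a set of $\nu$-measure $O(N^{-2/3})$. This adds $O(N^{-4/3})$ and $O(N^{-1})$, respectively, to the two error terms in the condition of Lemma 6.2. That lemma, with $Z'\Lambda Z=y\hat\omega^2$, gives
$$P(Q<y\hat\omega^2)=F_d(y)+O(1/N),\qquad0\le y\le2x . \tag{6.13}$$

For any value of $\rho$, the variable $(3\hat\omega^2-\hat\gamma_0)/\gamma_0$ has mean $2+6\rho+O(1/N)$ and variance $O(1/N)$. The same holds under $P_r^*$ with $r$ in place of $\rho$. By Chebyshev's inequality, the event $\{3\hat\omega^2>\hat\gamma_0\}$ has probability $O(1/N)$ when the correlation is below $-2/5$. It has probability $1-O(1/N)$ when the correlation is at least $-1/4$.

Together with (6.13), this gives
$$\sup_{|r|\le1/2}P_r^*(R(y))=F_0(y)+O(1/N),\qquad0\le y\le2x,$$
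where the lower bound comes from $r=0$. The density of $F_0$ is continuous and positive at $x$, so $|\hat x-x|\le C/N$. In the second case, the power is then at least $F_c(x-C/N)-O(1/N)=\Pi-O(1/N)$. ∎
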